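# A Complexity Dichotomy for Exact Bayesian Scoring of Fixed Belief-Network Structures with Hidden Variables and Many-Valued Observations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines which fixed belief-network structures with hidden variables or missing data can be scored exactly in polynomial time when some fully observed variables have many values. The score of a structure $B_S$ is the probability $P(D \mid B_S)$ that it assigns to a database $D$, with the parameters integrated out. Bayesian comparisons of structures rest on this number.

The exhaustive method of Cooper and Herskovits [6] takes time exponential in the number $m$ of cases. Cooper [5] obtained a polynomial method by grouping cases, but its degree grows with the number $u$ of distinct patterns seen around the hidden variable. If a variable records a hospital, a patient or a word, then $u$ can be as large as $m$, and grouping gains nothing. Cooper left open the problem of finding more efficient methods for several hidden or partly missing variables.

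We solve this problem in the following setting. The graph is arbitrary but fixed. Some fully observed variables, called *wide*, may have any number of values, and every other variable has a fixed number. The priors are symmetric Dirichlet with fixed rational parameters, which includes the uniform priors of [5, 6]. We give a simple graphical condition, called *nesting*, and prove two results.

- If the structure is nested, its score can be computed in polynomial time. The degree depends neither on $u$ nor on the numbers of values of the wide variables (Theorem 1).
- If it is not nested, computing its score is #P-hard. Under the counting exponential-time hypothesis, it cannot be done in time $2^{o(m)}$ (Theorem 2).

Under that hypothesis there is thus no middle ground: either a polynomial method exists, or exhaustive enumeration is optimal up to the base of the exponential. The second result is the main one. It holds for every graph that is not nested, with any number of hidden variables in any arrangement. It holds even when the hidden variables leave the set of observable distributions unchanged. Both results concern exact computation.

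## 2. Background on Belief Networks and Counting Problems

Let $B_S$ be a directed acyclic graph on $n$ discrete variables. A variable $v$ has parents $\pi_v$ and $r_v \ge 2$ values. Its conditional distributions, one for each instantiation of $\pi_v$, have Dirichlet priors with all parameters equal to a rational number $\alpha_v>0$. All these distributions are independent a priori. The uniform prior is $\alpha_v=1$.

A variable is *hidden* if it is never recorded, *incomplete* if it may be missing from any of the cases, and *complete* if it is always recorded. We call the first two kinds *latent*. As in [5], unrecorded values are summed out. A hidden variable without children does not affect the score, so we delete such variables until none remains.

A *scheme* specifies $B_S$, the kind of each variable, the numbers $\alpha_v$, a set $W$ of complete variables called *wide*, and $r_v$ for each $v\notin W$. Its *scoring problem* takes as input the numbers $r_v$ for $v\in W$ and a list $D$ of $m$ cases. The output is the rational number $P(D\mid B_S)$.

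**Definition** Keep only the arcs that leave latent variables. The connected components of the resulting graph are the *clusters*. The two *scopes* of a variable $v$, computed in $B_S$, are
$$W\cap\pi_v \qquad\text{and}\qquad W\cap(\pi_v\cup\{v\}).$$
A scheme is *nested* if, in each cluster, the scopes of the members are totally ordered by inclusion.

Hardness refers to polynomial-time Turing reductions. The counting exponential-time hypothesis, #ETH, excludes counting the solutions of 3-CNF formulas in time subexponential in the number of variables [9]. We use two facts about counting perfect matchings in bipartite graphs. The problem is #P-hard [20]. Under #ETH, it cannot be solved in time $2^{o(k)}$ on graphs with $k$ vertices and $O(k)$ edges [7].

Much of the work after [5] has dealt with approximations of the score; see [4]. The closest exact results are those of Fearnhead [12] and of Lin, Sturmfels and Xu [17], who sum over sufficient statistics in mixture models. For categorical variables, the resulting degree still grows with the numbers of values. Our algorithm applies their idea along a tree of groups.

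The hardness of belief-network inference [18] requires growing graphs, since inference in a fixed graph is polynomial. Hardness is also known for maximum likelihood and inference in topic models [2, 19], and for rank-two nonnegative factorization [21]. Those results concern particular models and different computational tasks.

Nesting resembles the hierarchical condition of Dalvi and Suciu for queries on probabilistic databases [8]. Our lower bound is related to the rank criterion of Bulatov and Grohe for finite spin systems [3], and to Holant dichotomies [22]. Those results do not apply directly. Our spins are continuous, the structure prescribes how factors are connected, and some factors couple all the cases at once. Borrowed techniques are credited where they are used.

## 3. An Example

Let $B_{S_1}$ have the arcs $x_1\to h$, $h\to x_2$ and $h\to x_3$, where $h$ is hidden and binary. This is the example of [5], in which a disease produces two symptoms through an unobserved process. Let $B_{S_2}$ have the arcs $x_1\to x_2\to x_3$, $h\to x_2$ and $h\to x_3$, so that $x_1$ is an instrument and $h$ is a confounder. In both structures, the only cluster with more than one member is $\{h,x_2,x_3\}$.

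Table 1. Some schemes and their classification.

| Structure | Wide variables | Nonempty scopes in the cluster of $h$ | Scoring problem |
|---|---|---|---|
| $B_{S_1}$ | $x_1$ | $\{x_1\}$ | polynomial |
| $B_{S_1}$ | $x_2$ | $\{x_2\}$ | polynomial |
| $B_{S_1}$ | $x_1,x_2$ | $\{x_1\},\{x_2\}$ | #P-hard |
| $B_{S_1}$ | $x_2,x_3$ | $\{x_2\},\{x_3\}$ | #P-hard |
| $B_{S_2}$ | $x_2,x_3$ | $\{x_2\},\{x_2,x_3\}$ | polynomial |
| $B_{S_2}$ | $x_1,x_2$ | $\{x_1\},\{x_1,x_2\},\{x_2\}$ | #P-hard |

In every row $u$ can equal $m$, so the method of [5] is exponential in the worst case. The last row shows why both scopes of a variable are needed. There the set $\{x_1\}$ arises only as the first scope of $x_2$.

## 4. Previous Results

### 4.1 The Score as a Sum over Completions

Write $(x)_N=x(x+1)\cdots(x+N-1)$. A *completion* of $D$ fills in all unrecorded values. Given a completion, let $N_{vjk}$ count the cases in which $\pi_v$ has instantiation $j$ and $v$ has value $k$, and let $N_{vj}=\sum_kN_{vjk}$. Then [6, 15]

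$$P(D\mid B_S)=\sum_{\text{completions}}\ \prod_v\prod_j\frac{\prod_k(\alpha_v)_{N_{vjk}}}{(r_v\alpha_v)_{N_{vj}}}. \tag{1}$$

For a fixed scheme this sum has $2^{O(m)}$ terms.

### 4.2 Grouping and Factoring

Suppose that there is one hidden variable and that no variable has more than $r$ values. If the Markov blanket of the hidden variable takes $u$ instantiations in $D$, Cooper [5] evaluates Equation 1 in time $O\big(mn^2r\,(m/u+r-1)^{u(r-1)}\big)$.

Cooper also observes that well-separated hidden variables can be summed out independently. In our terms, the factor of $v$ in Equation 1 involves no latent variable outside the cluster of $v$. The score is therefore a product of one sum for each cluster.

## 5. A Method for Nested Schemes

### 5.1 Application to the Example

Take the first row of Table 1, with $x_2$ and $x_3$ binary, and group the cases by $x_1$ alone. A completion of one group yields eight counts, one for each instantiation of $(h,x_2,x_3)$. The factors of $h$ for that value of $x_1$ depend only on these counts, so we can multiply them in at once.

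The factors of $x_2$ and $x_3$ depend only on the eight totals over all groups. We therefore merge the groups one at a time, keeping a table indexed by the running totals, and multiply in these factors at the end. The index never has more than eight coordinates, however many groups there are.

### 5.2 The General Method

Fix a cluster. List its scopes, together with the empty set, as $\emptyset=S_0\subset S_1\subset\dots\subset S_L$. Let $Y$ consist of the members of the cluster and their parents, excluding wide variables. Let $q$ be the number of instantiations of $Y$.

A *group of level $l$* is a maximal set of cases that agree on $S_l$. By nesting, the groups form a tree. We attach the individual cases as leaves below level $L$. The *setting* of a completed group is the vector $y$ that counts its cases with each of the $q$ instantiations of $Y$.

Each rising factorial in Equation 1 refers to an instantiation of $\pi_v$ or of $\pi_v\cup\{v\}$. The wide part of that instantiation selects one group, or else selects no case, and then the factorial equals 1. The count in the factorial is a sum of entries of that group's setting. Let $g_G(y)$ be the product of the numerator factorials assigned to $G$ in this way, divided by the denominator factorials assigned to it.

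For a single case $t$, put $T_t(y)=1$ if $y$ is the unit vector of an instantiation of $Y$ consistent with $t$, and $T_t(y)=0$ otherwise. For a group $G$ with children $G_1,\dots,G_j$, put

$$T_G(y)=g_G(y)\sum_{y_1+\dots+y_j=y}\ \prod_{i=1}^jT_{G_i}(y_i). \tag{2}$$

By induction, $T_G(y)$ is the sum, over completions of $G$ with setting $y$, of the product of the factors assigned to $G$ and its descendants. Here we complete only the latent variables of the cluster. Hence the cluster contributes $\sum_yT_{\mathrm{root}}(y)$ to the score.

### 5.3 Computational Time Complexity

**Theorem 1** For a nested scheme, let $q$ be the largest of the numbers defined above, over all clusters. Then $P(D\mid B_S)$ can be computed with $(m+1)^{2q}\,\mathrm{poly}(n,q)$ arithmetic operations on rationals of polynomial length. In particular, the scoring problem of every fixed nested scheme is solvable in polynomial time.

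**Proof** A set of cases has at most $(m+1)^{q-1}$ settings. The tree has $m$ leaves, so Equation 2 requires $m-1$ convolutions of two tables in all. There are at most $(n+1)m$ groups, and each value $g_G(y)$ takes $m\,\mathrm{poly}(n,q)$ operations. This gives the operation count.

Each table entry is a sum of at most $q^m$ products of terms $\alpha_v+l$ and $(r_v\alpha_v+l)^{-1}$ with $l<m$. Each term occurs at most $m$ times in a product. The entries therefore have a common denominator, and numerators, of polynomial length. □

## 6. Schemes That Are Not Nested

**Theorem 2** The scoring problem of every fixed scheme that is not nested is #P-hard. Under #ETH, it has no algorithm whose running time is $2^{o(m)}$ times a polynomial in the input length.

The proof has four steps. We first encode a graph as a database, so that the score yields a partition function with continuous spins. We then prove that these spins interact. Next we undo the integration over the parameters shared by all cases. Finally we choose complex parameter values that isolate perfect matchings.

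Throughout, the *oracle* is a subroutine for the scoring problem, and constants may depend on the scheme.

### 6.1 Databases Built from Graphs

We may assume that no variable is incomplete. Indeed, we can restrict to databases in which incomplete variables with children are always missing and the others are always recorded. This preserves the clusters and scopes, and every hidden variable still has a child.

Choose incomparable scopes $S,S'$ in one cluster, and choose $a\in S\setminus S'$ and $b\in S'\setminus S$. Since $B_S$ is acyclic, we can name them so that $b\notin\pi_a$. Give every other wide variable two values.

Let $\Gamma$ be a loopless multigraph with $e(\Gamma)$ edges. Use values of $a$ to name its edges and values of $b$ to name its vertices, allowing unused values. For an edge $e$ with ends $i$ and $j$, the database $D(\Gamma)$ contains two cases with $(a,b)=(e,i)$ and two with $(a,b)=(e,j)$. Every other complete variable always takes its first value. Thus $m=4e(\Gamma)$.

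To describe the score of $D(\Gamma)$, we form an *auxiliary network*. It keeps only the arcs that leave hidden variables, so that the complete variables become *leaves*. If $a\in\pi_b$, it has one extra leaf $b^*$, with the same hidden parents as $b$. Write $H_v$ for the hidden parents of $v$.

Each node has a random *table*. For each instantiation of $H_v$, a hidden node has an independent Dirichlet row with parameter $\alpha_v$, and a leaf has an independent positive weight $X$ with the following law.

| Leaf $v$ | Law of $X$ | $\mathbb E X^N$ |
|---|---|---|
| $a$ or $b$ | $\mathrm{Gamma}(\alpha_v)$ | $(\alpha_v)_N$ |
| $b^*$ | $4/\mathrm{Gamma}(5)$ | $\prod_{l<N}(1-l/4)^{-1}$ for $N\le4$ |
| any other | $\mathrm{Beta}(\alpha_v,(r_v-1)\alpha_v)$ | $(\alpha_v)_N/(r_v\alpha_v)_N$ |

As coordinates we use the table entries, omitting the last entry of each Dirichlet row. The tables then have a positive density on an open set, whose points we call *admissible*.

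Let $p$ be the sum, over instantiations of the hidden variables, of the product of the entries selected in all tables. This polynomial is affine in each table and positive at admissible points.

The *type* of a variable $v$ is $\{a,b\}\cap(\pi_v\cup\{v\})$, and the type of $b^*$ is $\{a\}$. Collect the tables of types $\emptyset,\{a\},\{b\},\{a,b\}$ into vectors $\theta,\xi,s,\omega$, respectively. Define

$$F(\theta,\xi,s)=\mathbb E_\omega\,p(\theta,\xi,s,\omega)^2,\qquad K_\theta(s,s')=\mathbb E_\xi\,F(\theta,\xi,s)F(\theta,\xi,s'),$$

$$Z(\Gamma)=\mathbb E\prod_{\text{edges }ij}K_\theta(s_i,s_j). \tag{3}$$

In Equation 3 there is one $\theta$, and each vertex $i$ has an independent copy $s_i$ of $s$. The weights of $b^*$ occur in $K_\theta$ with degree at most four. All the expectations are therefore finite, and $F$ and $K$ have rational coefficients.

**Lemma 1** With the oracle, $Z(\Gamma)$ can be computed in polynomial time from databases of $4e(\Gamma)$ cases.

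**Proof** For $v\in\{a,b\}$ put $\tau_v=1/(r_v\alpha_v)$, so that
$$\frac1{(r_v\alpha_v)_N}=\tau_v^N\prod_{l<N}(1+l\tau_v)^{-1}.$$
The numbers $r_a$ and $r_b$ enter Equation 1 only through these factors. Hence
$$P(D(\Gamma)\mid B_S)=(\tau_a\tau_b)^m\,R(\tau_a,\tau_b)$$
for a rational function $R$. Multiplying $R$ by $\prod_{l=1}^m[(1+l\tau_a)(1+l\tau_b)]^m$ gives a polynomial of degree at most $m^2$ in each variable. By varying the numbers of unused values, we interpolate $R$ from $(m^2+1)^2$ queries.

If $a\notin\pi_b$, evaluate $R(0,0)$. This removes the denominators of $a$ and $b$ from Equation 1. If $a\in\pi_b$, evaluate $R(0,-1/4)$. In that case every $N_{bj}$ is at most four, so there is no pole, and the denominator factors of $b$ become the moments of $b^*$.

In either case, every remaining factor is a moment of a table. There is one copy of $\theta$, one copy of $\xi$ for each edge, one copy of $s$ for each vertex, and one copy of $\omega$ for each end of an edge. Summing over completions inside the expectation gives one factor $p$ for each case. Averaging over the copies of $\omega$ and $\xi$ gives Equation 3. □

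Some component of the auxiliary network contains both a node $v_a$ of type $\{a\}$ and a node $v_b$ of type $\{b\}$. To see this, let $S$ be a scope of $v$. Then $v$ has type $\{a\}$ unless $v=b$, in which case $a\in\pi_b$ and we take $v_a=b^*$. This leaf is joined to the cluster, because a complete variable in a cluster with several members has a hidden parent. A variable with scope $S'$ cannot be $a$, so it has type $\{b\}$.

### 6.2 The Interaction Does Not Cancel

The nodes $v_a$ and $v_b$ may be joined by many paths, through tables that have been averaged out. We need a correlation inequality to rule out cancellation among these paths.

A function $f\ge0$ on a Boolean cube is *log-supermodular* if $f(x)f(x')\le f(x\vee x')f(x\wedge x')$. The property is preserved by products, by fixing coordinates, and by summing over coordinates [1, 16]. Under a log-supermodular distribution, increasing functions have nonnegative covariance [13]. The last part of the next proof is a form of the known principle that connectivity implies dependence for such distributions [11].

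**Lemma 2** Let $v\ne w$ lie in one component of the auxiliary network. For $\sigma,\sigma'\in\{0,1\}$, let $\Psi(\sigma,\sigma')$ be the value of $\mathbb E\,p^2$ when the table of $v$ is replaced by its mean if $\sigma=0$, and the table of $w$ is replaced by its mean if $\sigma'=0$. Then
$$\Psi(1,1)\Psi(0,0)>\Psi(1,0)\Psi(0,1).$$

**Proof** Give every node $i$ such a switch $\sigma_i$. Expand $p^2$ as a sum over two instantiations of the hidden variables. Let $I_h$ indicate that they agree at $h$, and put $J_i=\prod_{h\in H_i}I_h$.

Two draws from the table of a hidden node $h$ agree with probability $1/r_h$ if they use different rows or the mean table. If they use the same random row, they agree with probability
$$\frac1{r_h}+\delta_h=\frac{\alpha_h+1}{r_h\alpha_h+1}<1,$$
where $\delta_h>0$. For a leaf $y$, put $\delta_y=\mathrm{Var}(X)/(\mathbb EX)^2>0$. Up to a positive constant, $\mathbb E\,p^2$ then equals
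$$\Phi(\sigma)=\mathbb E\prod_{\text{leaves }y}(1+\sigma_y\delta_yJ_y),$$
where the indicators are generated in topological order, and $I_h=1$ with conditional probability $1/r_h+\sigma_h\delta_hJ_h$.

The function $\Phi$ is affine in each switch. Choose $c>1$ with $1/r_h+c\delta_h\le1$ for every $h$. We consider $\sigma=cx$ with $x$ Boolean.

*Step 1: $\Phi(cx)$ is log-supermodular.* Let $f(U,x)$ be the probability that $I_h=1$ for all $h\in U$. It decreases as $U$ grows. We show that it is log-supermodular in $(U,x)$ by adding the hidden nodes in topological order.

For a bit $e$ and a set $U$, write $eU$ for $U$ if $e=1$ and for $\emptyset$ otherwise. If $U$ consists of nodes before $h$ and $\iota$ is a bit, then

$$f(U\cup\iota\{h\},x)=\sum_{e\in\{0,1\}}\mathbf 1[e\le\iota]\,\mathbf 1[e\le x_h]\;r_h^{-\iota}\,(c\,\delta_hr_h)^e\,f(U\cup eH_h,x). \tag{4}$$

The map $(U,e)\mapsto U\cup eH_h$ sends joins to unions, and it sends meets to subsets of intersections. Since $f$ is decreasing in its first argument and log-supermodular on the earlier nodes, the last factor in Equation 4 is log-supermodular in $(U,e,x)$. The other factors are also log-supermodular, which completes the induction. The same reasoning applies to
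$$\Phi(cx)=\sum_{(e_y)}\ \prod_y\mathbf 1[e_y\le x_y](c\delta_y)^{e_y}\ f\Big(\bigcup_ye_yH_y,\,x\Big).$$

*Step 2: positive covariances.* Give $x$ the strictly positive, log-supermodular distribution proportional to
$$\Phi(cx)\prod_i(1/c)^{x_i}(1-1/c)^{1-x_i}.$$
For two nodes $i,j$ and a set $U$ of other nodes,

$$\mathrm{Cov}(x_i,x_j)=\mathbb E\,\mathrm{Cov}(x_i,x_j\mid x_U)+\mathrm{Cov}\big(\mathbb E[x_i\mid x_U],\mathbb E[x_j\mid x_U]\big). \tag{5}$$

Both terms are nonnegative, since the conditional and marginal distributions are log-supermodular and the conditional means are increasing.

Suppose that a directed path leads from a hidden node $h$ to a leaf $y$. Condition on $x_i=0$ at all other leaves and $x_i=1$ at all other hidden nodes. Then $\Phi(cx)=1+c\delta_yx_yf(H_y,x)$. By Equation 4, $f(H_y,x)$ is a polynomial with nonnegative coefficients, and it contains the product of the switches of the hidden nodes on the path. It is thus strictly increasing in $x_h$. The conditional covariance of $x_h$ and $x_y$ is therefore positive, and so $\mathrm{Cov}(x_h,x_y)>0$.

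With $U=\{k\}$, Equation 5 gives
$$\mathrm{Cov}(x_i,x_j)\ge\frac{\mathrm{Cov}(x_i,x_k)\,\mathrm{Cov}(x_k,x_j)}{\mathrm{Var}(x_k)}.$$
Positive covariance is therefore transitive. The two ends of any arc lead to a common leaf, possibly the head of the arc itself. It follows that $\mathrm{Cov}(x_v,x_w)>0$.

*Step 3.* Since $\Phi$ is affine in each switch, summing over $x_i$ sets $\sigma_i=1$. So Step 2 says that the bi-affine extension of $\Psi$ satisfies
$$\Psi(c,c)\Psi(0,0)-\Psi(c,0)\Psi(0,c)>0.$$
This determinant is $c^2$ times the one in the statement. □

**Lemma 3** For some rational admissible $\theta$, the kernel $K_\theta$ is positive semidefinite and has finite rank at least two.

**Proof** We first find a $\theta$ for which $F(\theta,\xi,s)$ is not a function of $\xi$ times a function of $s$. Suppose that there is none. By density, we obtain the polynomial identity
$$F(\theta,\xi,s)\,F(\theta,\xi',s')=F(\theta,\xi,s')\,F(\theta,\xi',s).$$
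Fix admissible $\xi'$ and $s'$. Every real irreducible factor of $F$ divides one of the two nonzero polynomials on the right, so it omits $s$ or omits $\xi$. Write $F=AB$, where $A$ collects the irreducible factors that involve $\xi$. Then $A$ omits $s$ and $B$ omits $\xi$.

We claim that no table occurs in both $A$ and $B$. Since $F$ has degree at most two in each table, a shared table would have degree one in each of them. Some irreducible factor of $A$ would then have the form $Q=Q_1t+Q_0$, where $t$ is a coordinate of that table and $Q_1\ne0$. This factor occurs once in $A$. It does not divide $B$, because it involves $\xi$.

Hence $F/Q$ does not vanish identically on $t=-Q_0/Q_1$. There is then a real point where $Q$ changes sign and $F/Q\ne0$. But $F$ is the expectation of a square, so it is nonnegative at every real point. This proves the claim.

The tables are independent, so $\mathbb E\,p^2=(\mathbb EA)(\mathbb EB)$. This remains true when tables are replaced by their means. The table of $v_a$ is absent from $B$, and that of $v_b$ is absent from $A$. The function $\Psi$ for this pair therefore factors, which contradicts Lemma 2.

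For the $\theta$ so obtained, write $F=\sum_{l=1}^\rho A_l(\xi)B_l(s)$ with $\rho$ minimal. Then $\rho\ge2$, and both families are linearly independent. The matrix $(\mathbb E\,A_lA_{l'})$ is positive definite, so $K_\theta$ is positive semidefinite of rank $\rho$. □

### 6.3 Undoing the Integration over Shared Parameters

Lemma 3 concerns a single $\theta$, whereas $Z(\Gamma)$ averages over $\theta$. We now remove this average, together with the averages at two chosen vertices.

A *rooted graph* is a loopless multigraph with two distinguished vertices. Let $f_\Gamma(\theta,z,z')$ be the product in Equation 3, with $s=z$ and $s=z'$ at the roots, averaged over the other vertices only. It is a rational polynomial of degree $O(e(\Gamma))$ in a fixed list of variables $\mathbf X=(\theta,z,z')$, and $\mathbb Ef_\Gamma=Z(\Gamma)$.

Gluing rooted graphs at their roots multiplies these polynomials. As with the connection matrices of [14], this gives us access to their inner products.

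**Lemma 4** With the oracle, all coefficients of $f_\Gamma$ can be computed in polynomial time from databases of $O(e(\Gamma))$ cases.

**Proof** Let $\mathbb L\subseteq\mathbb Q(\mathbf X)$ be the field generated by all the $f_\Gamma$. Every subfield of $\mathbb Q(\mathbf X)$ is finitely generated. So $\mathbb L$ is generated by the polynomials $g=(g_1,\dots,g_j)$ of finitely many rooted graphs. These graphs depend only on the scheme, and we build them into the algorithm.

We first prove a degree bound. There is a constant $C$ such that every polynomial $f\in\mathbb L$ of degree at most $d$ satisfies

$$f\,Q(g)=Q'(g),\qquad Q(g)\ne0, \tag{6}$$

for some rational polynomials $Q,Q'$ of degree at most $Cd$.

Choose a transcendence basis $\mathbf t$ of $\mathbb Q(\mathbf X)$ over $\mathbb L$. Choose also a finite basis of $\mathbb Q(\mathbf X)$ over $\mathbb L(\mathbf t)$ whose first element is 1. Multiplication by each variable in $\mathbf X$ is represented by a fixed matrix. Write the entries of all these matrices as polynomials in $(g,\mathbf t)$ over one denominator $\Delta(g,\mathbf t)\ne0$.

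Since $f\in\mathbb L$, evaluating $f$ at these matrices gives $f$ times the identity. Hence $f\,\Delta(g,\mathbf t)^d$ is a polynomial in $(g,\mathbf t)$ of degree $O(d)$. Take a monomial in $\mathbf t$ whose coefficient in $\Delta^d$ is a nonzero element of $\mathbb L$. Comparing its coefficients on the two sides gives Equation 6.

Now let $f=f_\Gamma$ and $d=O(e(\Gamma))$. Expand the polynomially many products $g^\beta$ with $|\beta|\le Cd$, and select among them a basis $\mathcal B$ of their span. Form the Gram matrix, for the inner product $\mathbb E[\,\cdot\,\cdot\,]$, of the list consisting of $\mathcal B$ and $f\mathcal B$. Each entry is $Z$ of a glued graph with $O(e(\Gamma))$ edges, so Lemma 1 computes it.

Because $\mathbf X$ has a density, the null vectors of this matrix are exactly the linear relations among the listed polynomials. Equation 6 shows that a nonzero relation exists. In any nonzero relation the multiplier of $f$ is nonzero, since $\mathcal B$ is independent. We find one by linear algebra and recover $f$ by polynomial division. The number of variables is fixed, so all of this takes polynomial time. □

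### 6.4 Counting Perfect Matchings

Fix $\theta$ as in Lemma 3 and write $K=K_\theta$. Diagonalize this kernel with respect to the law of $s$:
$$K(s,s')=\sum_{l=1}^\rho\lambda_l\,\varphi_l(s)\varphi_l(s'),\qquad\lambda_1\ge\lambda_2\ge\dots\ge\lambda_\rho>0.$$
The $\varphi_l$ are orthonormal real polynomials. Since $K$ and the moments of $s$ are rational, the eigenvalues are algebraic, and we can choose the $\varphi_l$ with algebraic coefficients.

Moreover, $\lambda_1>\lambda_2$, and we may take $\varphi_1>0$ at admissible points. This is the usual Perron argument. As $K>0$, taking the absolute value of a function that changes sign strictly increases its Rayleigh quotient. So every top eigenfunction has one sign, strictly by the eigenvalue equation, and two of them cannot be orthogonal.

For complex $z$, define
$$V_l(z)=\mathbb E_s\big[K(z,s)\,\varphi_1(s)^2\varphi_l(s)\big].$$

**Lemma 5** There is a point $z$ with algebraic coordinates such that $V_1(z)=0$ and $V_2(z)\ne0$.

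**Proof** At admissible points $V_1>0$. Suppose that $V_2/V_1$ were a constant $\kappa$ there, and put $\psi=\varphi_2-\kappa\varphi_1$. Then $\varphi_1^2\psi$ would be orthogonal to every $K(z,\cdot)$. These functions span the same space as the $\varphi_l$, so $\mathbb E[\varphi_1^2\psi^2]=0$, which is impossible.

Hence $V_2/V_1$ is nonconstant on some coordinate line $z(t)$ through a rational admissible point. On this line, $p(\theta,\xi,z(t),\omega)=At+B$, where $A$ and $B$ are real polynomials in $(\xi,\omega)$. Thus
$$V_l(z(t))=\mathbb E\big[(At+B)^2\,w_l(\xi)\big],\qquad w_l(\xi)=\mathbb E_s\big[F(\theta,\xi,s)\varphi_1(s)^2\varphi_l(s)\big],$$
and $w_1>0$.

If $A$ and $B$ were linearly dependent, then $V_1$ and $V_2$ would be multiples of the same square, and their ratio would be constant. So they are independent. By the Cauchy–Schwarz inequality, $V_1(z(t))$ is then a quadratic with two nonreal conjugate roots.

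The polynomial $V_2(z(t))$ is real and has degree at most two. If it vanished at one of these roots, it would vanish at both and be a multiple of $V_1(z(t))$. Either root therefore gives the required point. □

**Proof of Theorem 2** We count the perfect matchings of a bipartite graph $\Gamma_0$. We may assume that its degrees are at most three. Indeed, a vertex of larger degree can be replaced by a path on three vertices, with two of its edges given to one end and the rest to the other. Repeating this preserves bipartiteness and the number of perfect matchings, and it enlarges the graph only linearly. We may also assume that each side has $k$ vertices.

Add $k_0$ pendant edges, leading to new vertices, so that every vertex of $\Gamma_0$ has degree three. Let $M=O(k)$ be the total number of edges. We use the stretching of edges [10] together with block interpolation [7].

Divide the $M$ edges into $\lceil M/d\rceil$ blocks of size at most $d$. Replace each edge of block $i$ by a path of $\ell_i\ge1$ edges. Join one new root to every left vertex of $\Gamma_0$, and a second new root to every right vertex. Call the resulting rooted graph $\Gamma$.

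By Lemma 4 we can evaluate $f_\Gamma(\theta,z,\bar z)$ exactly, where $z$ comes from Lemma 5. All arithmetic takes place in one fixed number field.

A path of length $\ell$ contributes the kernel $\sum_l\lambda_l^\ell\varphi_l(s)\varphi_l(s')$. Expanding these kernels gives a sum over labelings of the $M$ edges by $1,\dots,\rho$. Collect the labelings according to the product $\Lambda_i$ of the eigenvalues in each block:

$$f_\Gamma(\theta,z,\bar z)=\sum_{(\Lambda_i)}\gamma(\Lambda_1,\Lambda_2,\dots)\prod_i\Lambda_i^{\ell_i}. \tag{7}$$

The coefficients $\gamma$ do not depend on the lengths. Each $\Lambda_i$ ranges over at most $(d+1)^\rho$ distinct positive numbers. Let $\ell_i$ run from 1 to the number of these values. Equation 7 then becomes a linear system whose matrix is a Kronecker product of invertible Vandermonde matrices, and we solve it for all the coefficients.

The contribution of a labeling to its coefficient is a product of one expectation for each vertex of the padded graph. A vertex of $\Gamma_0$ whose three edges all have label 1 contributes $V_1(z)$ or its conjugate, which is zero. So in every contributing labeling, the edges with labels above 1 cover all $2k$ vertices of $\Gamma_0$. There are at least $k$ such edges, and hence
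$$\prod_i\Lambda_i\le\lambda_1^{M-k}\lambda_2^k.$$

Equality holds exactly when these edges form a perfect matching of $\Gamma_0$ and all their labels have eigenvalue $\lambda_2$. The two ends of a matching edge with label $l$ contribute $V_l(z)V_l(\bar z)=|V_l(z)|^2$. Each pendant vertex contributes $\mathbb E\varphi_1>0$. The sum of the coefficients with $\prod_i\Lambda_i=\lambda_1^{M-k}\lambda_2^k$ is therefore

$$\#\{\text{perfect matchings of }\Gamma_0\}\cdot(\mathbb E\varphi_1)^{k_0}\Big(\sum_{l:\,\lambda_l=\lambda_2}|V_l(z)|^2\Big)^{k}.$$

The multiplier is known, and it is nonzero by Lemma 5. Dividing by it gives the number of perfect matchings.

With $d=M$ there is a single block, and the reduction takes polynomial time. This proves #P-hardness.

For a constant $d$, we evaluate at most $(d+1)^{\rho\lceil M/d\rceil}$ rooted graphs. Each has $O_d(M)$ edges, so by Lemma 4 every query has $O_d(M)$ cases. A scoring algorithm with time $2^{o(m)}$ would thus count perfect matchings in time
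$$2^{O(M\log(d+1)/d)+o(M)},$$
where the constant in the first term does not depend on $d$. Running these procedures in parallel for all $d\le M$ gives time $2^{o(M)}$, which contradicts #ETH by [7]. □

## 7. Extensions and Open Problems

A wide root can be replaced by several binary roots, so the lower bound also applies to networks with no many-valued variables.

**Corollary 1** Let all variables be binary and all priors uniform. Let a single hidden variable $h$ have $k$ observed roots as parents, and one observed child $y$ that has $k$ further observed roots as parents. Computing the score of this structure on $m$ cases, with $k=\lceil\log_2m\rceil$, is #P-hard. Under #ETH it cannot be done in time $2^{o(m)}$.

**Proof** The scheme $a\to h\to y\leftarrow b$ with $W=\{a,b\}$ is not nested. The factors of the roots are explicit and nonzero. The remaining factor depends on $a$ and $b$ only through which cases share their values. Each of them takes at most $m$ values in $D$, and these values can be coded with $k$ bits. □

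If $h$ and $y$ instead share the same $k$ observed parents, we can declare all the roots wide. Theorem 1 then applies with $q=4$ and gives time polynomial in both $k$ and $m$. What matters is how the parent sets overlap, and not how many patterns they produce.

**Corollary 2** There is a scheme whose maximum likelihood has a closed form but whose scoring problem is #P-hard.

**Proof** Take $a\to y\leftarrow b$ with $a,b$ wide and $y$ binary. Add binary hidden variables on the paths $a\to h_1\to y$ and $b\to h_2\to y$. The observable distributions are exactly those of $a\to y\leftarrow b$, so the empirical frequencies maximize the likelihood. The scopes $\{a\}$ and $\{b\}$ of $h_1$ and $h_2$ lie in one cluster, so Theorem 2 applies. □

Several problems remain open. The method of Section 5 works for arbitrary rational Dirichlet parameters, including those of the BDeu score [15]. Theorem 2 does not cover BDeu, whose parameters change with the numbers of values. Factors of adjacent variables can cancel under that prior, so its boundary may be different.

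Our reduction uses exact interpolation and says nothing about approximation. It would be useful to know whether any scheme that is not nested admits a fully polynomial randomized approximation scheme.

Finally, we have fixed the graph and the numbers of values of the latent variables. We have not classified schemes with wide latent variables, or families of graphs whose clusters grow without bound.

## References

1. Ahlswede, R. and Daykin, D.E., An inequality for the weights of two families of sets, their unions and intersections, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43** (1978) 183–185.
2. Arora, S., Ge, R. and Moitra, A., Learning topic models: Going beyond SVD, In: *Proceedings of FOCS* (2012); arXiv:1204.1956.
3. Bulatov, A. and Grohe, M., The complexity of partition functions, *Theoretical Computer Science* **348** (2005) 148–186.
4. Chickering, D.M. and Heckerman, D., Efficient approximations for the marginal likelihood of Bayesian networks with hidden variables, *Machine Learning* **29** (1997) 181–212.
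5. Cooper, G.F., A Bayesian method for learning belief networks that contain hidden variables, *Journal of Intelligent Information Systems* **4** (1995) 71–88.
6. Cooper, G.F. and Herskovits, E., A Bayesian method for the induction of probabilistic networks from data, *Machine Learning* **9** (1992) 309–347.
7. Curticapean, R., Block interpolation: A framework for tight exponential-time counting complexity, *Information and Computation* **261** (2018) 265–280.
8. Dalvi, N. and Suciu, D., Efficient query evaluation on probabilistic databases, *The VLDB Journal* **16** (2007) 523–544.
9. Dell, H., Husfeldt, T., Marx, D., Taslaman, N. and Wahlén, M., Exponential time complexity of the permanent and the Tutte polynomial, *ACM Transactions on Algorithms* **10** (2014), Article 21.
10. Dyer, M. and Greenhill, C., The complexity of counting graph homomorphisms, *Random Structures and Algorithms* **17** (2000) 260–289.
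11. Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P., Total positivity in Markov structures, *Annals of Statistics* **45** (2017) 1152–1184.
12. Fearnhead, P., Direct simulation for discrete mixture distributions, *Statistics and Computing* **15** (2005) 125–133.
13. Fortuin, C.M., Kasteleyn, P.W. and Ginibre, J., Correlation inequalities on some partially ordered sets, *Communications in Mathematical Physics* **22** (1971) 89–103.
14. Freedman, M., Lovász, L. and Schrijver, A., Reflection positivity, rank connectivity, and homomorphism of graphs, *Journal of the American Mathematical Society* **20** (2007) 37–51.
15. Heckerman, D., Geiger, D. and Chickering, D.M., Learning Bayesian networks: The combination of knowledge and statistical data, *Machine Learning* **20** (1995) 197–243.
16. Karlin, S. and Rinott, Y., Classes of orderings of measures and related correlation inequalities. I, *Journal of Multivariate Analysis* **10** (1980) 467–498.
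17. Lin, S., Sturmfels, B. and Xu, Z., Marginal likelihood integrals for mixtures of independence models, *Journal of Machine Learning Research* **10** (2009) 1611–1631.
18. Roth, D., On the hardness of approximate reasoning, *Artificial Intelligence* **82** (1996) 273–302.
19. Sontag, D. and Roy, D.M., Complexity of inference in latent Dirichlet allocation, In: *Advances in Neural Information Processing Systems 24* (2011).
20. Valiant, L.G., The complexity of computing the permanent, *Theoretical Computer Science* **8** (1979) 189–201.
21. Vandaele, A., Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874 (2026).
22. *A dichotomy for complex-valued Holant problems on every finite domain*, arXiv:2612.25884 (2026).
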